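# Lesche stability and the verification of generalized entropies

Claude

*Autonomous unpublished manuscript*

Lesche stability was introduced as a necessary condition for an entropy to be observable. A converse is proved for continuous, symmetric, concave, nonnegative entropies of $N$ bits or qubits that can be evaluated efficiently on a given spectrum, the accuracy being any fixed fraction of the maximum value. Such an entropy is Lesche stable if and only if it can be certified in polynomial time from a number of copies of the state that does not depend on $N$. Here the observer holds a purification of each copy and is helped by a powerful but untrusted assistant. For states specified by circuits, estimating any such stable entropy is a problem in classical or quantum statistical zero knowledge. For classical circuits, under a nonuniform nondeterministic exponential-time hypothesis, the estimation reduces to that of the Boltzmann-Gibbs-Shannon entropy exactly when stability holds for perturbations inverse polynomial in $N$. The stretched-exponential, quantum-group and $\kappa$-entropies are discussed, together with some NP-hard entropies.

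PACS numbers: 05.20.-y, 03.67.-a, 89.70.Cf, 89.70.Eg

## I. INTRODUCTION

Power laws and stretched exponentials are common in complex systems, and many entropies have been proposed to bring them under the principle of maximum entropy [1]. Abe [2] showed that a concave entropy can be attached to almost any decreasing law. The existence of a variational principle therefore says little, and one needs to know which of these entropies are quantities whose values can be established.

The customary test is due to Lesche [3]. Nearby distributions are hard to tell apart, so an observable entropy must take nearby values on them, uniformly in the number $W$ of states. Abe, Kaniadakis and Scarfone [4] gave a condition under which the entropies of Ref. [2] pass this test. Lesche's argument, however, runs in one direction only. It offers no procedure for an entropy that passes, and reconstructing the distribution is out of reach when $W=2^N$ and $N$ is large.

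In this paper, we supply the other direction for concave, efficiently evaluable entropies of any functional form. An observer who holds purifications and has untrusted help can certify such an entropy efficiently. The number of repetitions of the experiment is, up to a power, the reciprocal of Lesche's tolerance (Theorem 1). For states given by circuits, the stable ones among these entropies are no harder to estimate than the Boltzmann-Gibbs-Shannon (BGS) or von Neumann entropy (Theorem 2). Conversely, an instability at scale $2^{-m}$ encodes the satisfiability problem in about $m$ variables (Theorem 3).

The starting point is the quantity $\sum_i(p_i-\lambda)_+$ on which Refs. [2,4] are built. We show that a smoothed version of it controls every concave entropy, and that this version is accessible even when $\lambda$ is exponentially small.

## II. GENERALIZED ENTROPY AND A TRANSFORM OF THE SPECTRUM

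Throughout, $W=2^N$ with $N\ge2$. An *entropy* is a family, indexed by $N$, of continuous, symmetric, concave, nonnegative functions $S[p]$ of distributions on $W$ states, with maxima $S_{\max}>0$. We put $s=S/S_{\max}$. Functions of a distribution are applied to a density matrix through its eigenvalues. The uniform distribution is $u$, and the point mass on the first state is $e_1$.

Symmetry and concavity give $s[p]\ge s[r]$ whenever $r$ majorizes $p$. Concavity and nonnegativity give

$$p_i\ge(1-\nu)r_i\ \text{ for all } i\quad\Longrightarrow\quad s[p]\ge s[r]-\nu .\tag{1}$$

We call $S$ *explicit* if $s[p]$ can be computed to any fixed accuracy in polynomial time, when $p$ is presented as a list of rational values with multiplicities written in binary. Let

$$\omega_N(\delta)=\sup\{|s[p]-s[p']|:\ \|p-p'\|_1\le\delta\}.\tag{2}$$

The entropy is *Lesche stable* if for each $\varepsilon>0$ there is $\delta>0$ with $\omega_N(\delta)\le\varepsilon$ for all $N$. We call it *weakly stable* if for each $\varepsilon>0$ there is $C$ with $\omega_N(N^{-C})\le\varepsilon$ for all $N$.

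The entropies of Refs. [2,4] come from an integrable, continuous function $f(t)$ that decreases strictly from $1$ to $0$. We place its starting point at $t=0$ and extend it by zero if necessary. With $\phi(x)=\int_0^x f^{-1}$, they read

$$S_f[p]=\sum_i\phi(p_i)-\phi(1)=\int_0^\infty dt\sum_i\min\{p_i,f(t)\}-\phi(1).\tag{3}$$

The main estimate of Ref. [4] is, for $\delta\le1$,

$$\omega_N(\delta)\le B(\delta,W)=W\phi(\delta/W)/S_{\max}.\tag{4}$$

Since $S_{\max}\ge2\phi(1/2)-\phi(1)>0$, we have $\phi(1)=O(S_{\max})$. Comparing $e_1$ with $(1-\delta)e_1+\delta u$ then gives $\omega_N(2\delta)\ge B(\delta,W)/2-O(\delta)$; see Ref. [5] for a related converse. Thus $S_f$ is weakly stable if and only if

$$\lim_{C\to\infty}\ \sup_N B(N^{-C},2^N)=0.\tag{5}$$

We return to a general entropy. It is convenient to allow fractional multiplicities. A *profile* is a nonnegative, nonincreasing step function $p(y)$ on $[0,W]$ with integral one. A distribution, sorted in decreasing order, is a profile that is constant on unit cells. For any profile, $s[p]$ is evaluated on the distribution formed by its integrals over these cells. Define

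$$F_p(\lambda)=\int_0^W dy\,\frac{\lambda p(y)}{\lambda+p(y)},\qquad T_p(k)=\int_k^W dy\,p(y).\tag{6}$$

The function $F_p$ increases from $0$ to $1$ on $(0,\infty)$, and $F_p(c\lambda)\le cF_p(\lambda)$ for $c\ge1$.

We now show that $F_p$ controls $s[p]$. Suppose that two profiles satisfy $\sup_\lambda|F_p-F_{p'}|\le\beta\le1$. Fix an integer $k\ge1$ with $T_p(k)>0$, and put $\lambda=p(k+0)$. For a function $\psi(x)$, write

$$I_p[\psi]=\lambda\int_0^W dy\,\psi(p(y)/\lambda),$$

and define $I_{p'}$ with the same $\lambda$.

Let $v=x/(1+x)$ and $m_l=I_p[v^l]-I_{p'}[v^l]$. Since $0\le v^l\le x$, we have $|m_l|\le1$ for $l\ge1$. For $-1<t<1$,

$$\sum_{l\ge1}m_lt^{l-1}=F_p\Big(\frac{\lambda}{1-t}\Big)-F_{p'}\Big(\frac{\lambda}{1-t}\Big).\tag{7}$$

The series is bounded by $2$ on the disc $|t|\le1/2$ and by $\beta$ on its real diameter. The two-constants theorem, applied to each half-disc, bounds it by $2\beta^\theta$ on $|t|\le1/4$, where $\theta>0$ is an absolute constant. Cauchy's estimate gives

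$$|m_l|\le4^l\beta^\theta.\tag{8}$$

Next let $0<\nu<1$ and $a=1-\nu$. Let $J_x$ be a sum of $n$ independent geometric variables on $\{0,1,\dots\}$, each of mean $x$. We take the Baskakov approximant [6] of $\min\{x,a\}$:

$$\psi(x)=\mathbb E\min\{J_x/n,a\}=a-\sum_{0\le j<an}\Big(a-\frac jn\Big)\binom{n+j-1}{j}v^j(1-v)^n.\tag{9}$$

This is a polynomial in $v$ of degree at most $2n$ with no constant term. The absolute values of its coefficients sum to at most $2^n\binom{2n-1}{n-1}\le8^n$. By Eq. (8),

$$|I_p[\psi]-I_{p'}[\psi]|\le128^n\beta^\theta.\tag{10}$$

Moreover,

$$\psi(1)\min\{x,1\}\le\psi(x)\le\min\{x,a\},\qquad\psi(1)\ge a-e^{-n\nu^2/6}.\tag{11}$$

The upper bound is Jensen's inequality. The lower bound for $x\ge1$ holds because $J_x$ increases stochastically with $x$. For $x\le1$, obtain $J_x$ from $J_1$ by keeping each unit with probability $x$, and use $\min\{J_x/n,a\}\ge(J_x/J_1)\min\{J_1/n,a\}$ when $J_1>0$. For the last inequality, a geometric variable of mean $1$ has second moment $3$, so that $\mathbb Ee^{-tJ_1}\le e^{n(-t+3t^2/2)}$ for $t\ge0$. Taking $t=\nu/3$ gives $\Pr(J_1<an)\le e^{-n\nu^2/6}$.

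By Eq. (11) and the choice of $\lambda$,

$$T_{p'}(k)\ge I_{p'}[\psi]-a\lambda k,\qquad I_p[\psi]\ge\psi(1)\,[\lambda k+T_p(k)].$$

Since $\lambda k+T_p(k)\le1$, we find

$$T_{p'}(k)\ge(1-\nu)T_p(k)-e^{-n\nu^2/6}-128^n\beta^\theta.\tag{12}$$

This is trivially true when $T_p(k)=0$ as well. Given $\delta\le1/2$, take $n=\lceil6\nu^{-2}\ln(4/\delta)\rceil$. The two error terms then total at most $\delta/2$, provided that $\beta\le\delta^{C(\nu)}$ for a suitable $C(\nu)$.

Now replace both profiles by their cell integrals, which preserves $T$ at the integers. Put $r=(1-\nu)p+\nu e_1$. Obtain $r'$ from $r$ by moving mass $\delta/2$, or all that is available, from the smallest entries to the first. Then

$$T_{r'}(k)=\big((1-\nu)T_p(k)-\delta/2\big)_+\le T_{p'}(k)\qquad(k\ge1),$$

so $r'$ majorizes $p'$. Using Eq. (1), we get

$$s[p']\ge s[r']\ge s[r]-\omega_N(\delta)\ge s[p]-\nu-\omega_N(\delta).$$

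Interchanging $p$ and $p'$, we arrive at the following.

**Lemma 1.** *For $0<\nu<1$ there is $C(\nu)$ such that, for every entropy, every $N$, every $0<\delta\le1/2$ and all profiles $p,p'$,*

$$\sup_\lambda|F_p(\lambda)-F_{p'}(\lambda)|\le\delta^{C(\nu)}\quad\Longrightarrow\quad|s[p]-s[p']|\le\nu+\omega_N(\delta).$$

We shall use this with $0<\varepsilon<1$, $\omega_N(\delta)\le\varepsilon/4$ and $1/\xi=\lceil9\delta^{-C(\varepsilon/4)}\rceil$. Then

$$\sup_\lambda|F_p-F_{p'}|\le9\xi\quad\Longrightarrow\quad|s[p]-s[p']|\le\varepsilon/2.\tag{13}$$

It remains to recover a profile from approximate values of $F$. As in Ref. [7], we use a linear program over histograms. Let $\Lambda$ be a rational grid from $\xi/W$ to $1/\xi$, of size polynomial in $N/\xi$, whose consecutive ratios are at most $1+\xi$. Given rational numbers $\hat F(\lambda)$, $\lambda\in\Lambda$, seek weights $\mu_x\ge0$, $x\in\Lambda$, such that

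$$\sum_x\mu_x=1,\qquad\sum_x\frac{\mu_x}{x}\le W,\qquad\Big|\sum_x\frac{\mu_x\lambda}{\lambda+x}-\hat F(\lambda)\Big|\le3\xi\quad(\lambda\in\Lambda).\tag{14}$$

A solution defines a profile $p'$ that takes the value $x$ on an interval of length $\mu_x/x$ and vanishes on the remainder. The last sum in Eq. (14) is $F_{p'}(\lambda)$. This profile has polynomially many steps, so $s[p']$ can be evaluated efficiently if $S$ is explicit.

If $p$ is a distribution and $|\hat F-F_p|\le\xi$ on $\Lambda$, the program is feasible. Indeed, place each mass $p_i$ at the least grid point not below $p_i$. The entries above $\xi/W$ change $F$ by at most $\xi$, and the others have total mass at most $\xi$.

Furthermore, $F_p$ increases by at most $\xi$ on each interval into which $\Lambda$ divides $(0,\infty)$. For the two outer intervals, this follows from $\lambda/(1+\lambda)\le F_p(\lambda)\le W\lambda$. By monotonicity, every solution of Eq. (14) satisfies

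$$\max_\Lambda|\hat F-F_p|\le2\xi\quad\Longrightarrow\quad\sup_\lambda|F_{p'}-F_p|\le6\xi.\tag{15}$$

## III. DILUTE MIXTURES

For a density matrix $\rho$, we have $F_\rho(\lambda)=\lambda\operatorname{Tr}\rho(\lambda+\rho)^{-1}$. This describes $\rho$ against the background $\lambda\mathbb 1$. In the state proportional to $\lambda\mathbb 1+\rho$, however, the weight of $\rho$ may be exponentially small. The remedy is to spread many rotated images of $\rho$ over the background, at a density low enough for their contributions to add.

Let $1/\zeta\ge2$ be an integer, and let $\lambda\in[\zeta/W,1/\zeta]$ be rational. By appending qubits in the state $|0\rangle$, embed $\rho$ in dimension $D$, the least power of two with $D\ge W$ and $\zeta\lambda D\ge1$. Choose a power of two $M$ such that

$$\eta=M/(\lambda D)\in(\zeta/2,\zeta].$$

Then $1\le M\le D$.

Label the Pauli operators by the elements of the field of order $D^2$. Draw $g_0,g_1$ independently and uniformly from this field. For $M$ fixed distinct field elements $j$, let $U_j$ have the label $g_0+g_1j$. These labels are uniform and pairwise independent. For a classical, diagonal $\rho$, use bit flips and the field of order $D$ instead. In either case, put

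$$X=\sum_jX_j,\qquad X_j=U_j\rho U_j^\dagger/\lambda,$$

and write $\langle\,\cdot\,\rangle=D^{-1}\mathbb E\operatorname{Tr}(\,\cdot\,)$. Thus $\langle X\rangle=\eta$.

Averaging over a uniform label turns $\rho$ into $\mathbb 1/D$. Pairwise independence therefore gives $\mathbb E[X\mid U_j]\le X_j+\eta$. We also have $X\ge X_j$. The inverse is operator decreasing and operator convex, so

$$\frac{(1+X_j)^{-1}}{1+\eta}\le(1+\eta+X_j)^{-1}\le\mathbb E\big[(1+X)^{-1}\mid U_j\big]\le(1+X_j)^{-1}.\tag{16}$$

Multiply by $X_j$, take the trace, and sum over $j$. Since $\operatorname{Tr}X_j(1+X_j)^{-1}=F_\rho(\lambda)/\lambda$, the quantity $\langle X(1+X)^{-1}\rangle$ lies between $\eta F_\rho/(1+\eta)$ and $\eta F_\rho$. Hence

$$\Big|F_\rho(\lambda)-\frac{1-\langle(1+X)^{-1}\rangle}{\eta}\Big|\le\eta.\tag{17}$$

Now keep $(g_0,g_1)$ in a classical register. Then $X$ is a block-diagonal operator on a space of some dimension $\mathcal D$, and $\langle\,\cdot\,\rangle$ is its normalized trace. For $z\ge1$, consider the state

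$$\tau_z=\frac{z+X}{(z+\eta)\mathcal D}.\tag{18}$$

Although $M$ may be exponentially large, $\tau_z$ is prepared from *one* copy of $\rho$. With probability $z/(z+\eta)$, output the maximally mixed state. Otherwise, draw $g_0,g_1,j$, apply $U_j$, and discard $j$. The circuit has polynomial size, and it is classical if $\rho$ is. The mixing probability can be realized by fair coins with an exponentially small error, which is negligible below.

The average in Eq. (17) can be read from these states in two ways. Put $h=\zeta^2$.

First, let $H$ denote the BGS or von Neumann entropy. Then

$$G(z)=\langle(z+X)\ln(z+X)\rangle=(z+\eta)\big[\ln((z+\eta)\mathcal D)-H(\tau_z)\big].\tag{19}$$

We have $G''(1)=\langle(1+X)^{-1}\rangle$, and $|G'''|\le1$ for $z\ge1$. The second difference quotient at $1,1+h,1+2h$ is therefore within $2h$ of $G''(1)$. Errors of size $h^3$ in the three entropies add $O(h)$.

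Second, let $\chi_z=\operatorname{Tr}\sqrt{\tau_z/\mathcal D}$ be the fidelity of $\tau_z$ with the maximally mixed state. Put $\Phi(z)=\langle\sqrt{z+X}\rangle=\sqrt{z+\eta}\,\chi_z$. Since $\int_0^\infty dy\,(c+y^2)^{-3/2}=1/c$,

$$\langle(1+X)^{-1}\rangle=-4\int_0^\infty dy\,\Phi''(1+y^2).\tag{20}$$

The integrand $-4\Phi''(1+y^2)$ is positive, decreasing and at most $(1+y^2)^{-3/2}$. Also $|\Phi'''|\le1$ for $z\ge1$. Cut the integral at $y=1/h$, take a Riemann sum of step $h$, and use second differences of step $h^2$. Each operation costs $O(h)$. Errors of size $h^7$ in the fidelities add another $O(h)$.

As $h/\eta=O(\zeta)$, Eq. (17) yields the following.

**Lemma 2.** *Up to an error $O(\zeta)$, $F_\rho(\lambda)$ is an affine combination of three entropies $H(\tau_z)$, each needed to accuracy $\zeta^6$. Up to the same error, it is an affine combination of $O(\zeta^{-4})$ fidelities $\chi_z$, each needed to accuracy $\zeta^{14}$. The implied constants are absolute. The coefficients are efficiently computable and polynomially bounded in $N/\zeta$.*

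We note that mixtures over pairwise independent unitaries are familiar from the convex-split method [8]. The passage from distances between distributions to entropies of mixtures appears in Ref. [9].

## IV. CERTIFICATION CRITERION

Consider the following experiment. Each *run*, performed at the observer's request, gives her a fresh copy of an unknown pure state $|\Psi\rangle$ of $N$ qubits and an environment. The reduced state of the qubits is $\rho$. She exchanges classical and quantum messages with an assistant who knows $|\Psi\rangle$, has unlimited computing power, and may lie. Handing over an environment counts as one operation; in our protocol she never acts on it in any other way.

At the end she either rejects or announces a number. A protocol *certifies $s$ to accuracy $\varepsilon$* if two conditions hold for every $|\Psi\rangle$:

- With some assistant, she announces a number within $\varepsilon$ of $s[\rho]$ with probability at least $2/3$.
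- With every assistant, she announces a number farther than $\varepsilon$ from $s[\rho]$ with probability at most $1/3$.

Lesche's reasoning applies to this setting. If $\omega_N(\delta)>2\varepsilon$, take $p,p'$ witnessing this inequality. The vectors $\sum_i\sqrt{p_i}\,|ii\rangle$ and $\sum_i\sqrt{p_i'}\,|ii\rangle$ have overlap at least $1-\delta/2$. Their $K$-fold tensor powers thus have trace distance at most $\sqrt{K\delta}$. Use the honest assistant for the first vector in both experiments. The probabilities of announcing a number within $\varepsilon$ of $s[p]$ must differ by at least $1/3$. A protocol with $K$ runs therefore satisfies

$$K\ge1/(9\delta).\tag{21}$$

For the converse, we first certify a fidelity $\chi=\chi_z$. Write $Y=\mathcal D\tau_z$, so that $Y\ge1/2$, $\langle Y\rangle=1$ and $\chi=\langle\sqrt Y\rangle$. Let $R\ge2$ be an even integer. We use two tests, each requiring at most one run.

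The first test is that of Ref. [10]. The observer prepares $\tau_z$ by a unitary circuit and hands over all purifying registers. She receives a register of dimension $\mathcal D$ and tests whether it forms the standard maximally entangled state with hers. By Uhlmann's theorem [11], the greatest possible probability of passing is $\chi^2$.

The second test rests on Alberti's variational formula [12]. The observer sends either $\tau_z$ or the maximally mixed state, according to a secret fair coin, and withholds all purifying registers. The assistant returns a multiple $w$ of $1/R$ in $[1/2,R]$. He is charged $1/w$ in the first case and $w$ in the second. For any measurement $\{E_w\}$, his mean charge is

$$\tfrac12\sum_w\big\langle E_w(Y/w+w)\big\rangle\ge\langle\sqrt Y\rangle=\chi.\tag{22}$$

An honest assistant measures $Y$ and rounds $\min\{\sqrt Y,R\}$. The cutoff costs at most $\langle Y\rangle/(2R)$, and the rounding costs $O(1/R)$.

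Repeat each test $O(R^4\ln(1/\alpha))$ times in sequence. Let $\hat P$ be the frequency of passing and $\hat c$ the average charge. Each run is independent of the assistant's memory, so the above bounds hold conditionally on the past. By Azuma's inequality, for every assistant,

$$\sqrt{\hat P}-1/R\le\chi\le\hat c+1/R\tag{23}$$

except with probability $\alpha$. For the honest assistant, this interval has length $O(1/R)$, again except with probability $\alpha$. The observer rejects if it is longer.

Now apply Lemma 2 with $\zeta$ a sufficiently small constant multiple of $\xi$, and use a union bound. For any $\lambda\in\Lambda$, the value $F_\rho(\lambda)$ is certified to accuracy $\xi$, with failure probability at most $\xi/10$. The number of runs is polynomial in $1/\xi$ and independent of $N$.

Testing all of $\Lambda$ would introduce a dependence on $N$, which we avoid as follows. The assistant first sends weights $\mu_x$ describing a profile $p'$, and the observer checks their nonnegativity and the first two conditions of Eq. (14). By Eq. (15), an honest assistant can achieve $\sup|F_{p'}-F_\rho|\le6\xi$ with a message of polynomial length.

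The function $F_{p'}$ increases by at most $\xi$ between neighboring grid points. The observer can thus select at most $1/\xi+2$ points of $\Lambda$, including both ends, such that $F_{p'}$ increases by at most $2\xi$ between consecutive selected points. She certifies $F_\rho$ at these points only. She rejects if any result differs from $F_{p'}$ by more than $7\xi$. Otherwise, she announces $s[p']$, evaluated to accuracy $\varepsilon/4$.

With probability at least $2/3$, none of the certifications fails. In that event the honest assistant is not rejected. Also, any assistant who is not rejected has supplied a profile with $|F_\rho-F_{p'}|\le8\xi$ at the selected points. Monotonicity extends this to a bound of $10\xi$ everywhere; on the two outer intervals we use the small increments of $F_\rho$. We run the protocol with half the value of $\xi$ fixed for Eq. (13). That equation then applies, and the announced number is correct to within $\varepsilon$.

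We have obtained our main result.

**Theorem 1.** *Let $S$ be an explicit entropy, and let $0<\varepsilon<1$ and $0<\delta\le1/2$.*

*(a) If $\omega_N(\delta)>2\varepsilon$, certification to accuracy $\varepsilon$ requires at least $1/(9\delta)$ runs.*

*(b) If $\omega_N(\delta)\le\varepsilon/4$, it can be achieved with $\delta^{-C}$ runs and $(N/\delta)^C$ operations of the observer, where $C$ depends only on $S$ and $\varepsilon$.*

*Consequently, $S$ is Lesche stable if and only if, for every $\varepsilon$, it can be certified in polynomial time with a number of runs independent of $N$. It is weakly stable if and only if the same holds with polynomially many runs.*

The bound on time matters here. With exponential resources, the assistant could simply describe $|\Psi\rangle$ and the observer could test the description. The purification also matters. With classical samples alone, verifying uniformity takes of the order of $\sqrt W$ samples even with an assistant, and symmetric properties can be verified at nearly this cost [13].

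## V. COMPLEXITY CRITERION

Suppose now that the state is specified by a circuit with $N$ outputs, either a classical circuit fed with fair coins or a quantum circuit. The problem $\mathrm{Est}_\varepsilon(S)$ is to decide, given the circuit and a rational $b$, whether $s\ge b+\varepsilon$ or $s\le b-\varepsilon$, under the promise that one of these holds.

We use three known facts about the statistical zero-knowledge classes SZK and QSZK.

1. *Entropy difference*, the problem of deciding which of two circuits has the larger $H$ when the values differ by at least one bit, is complete for SZK [14]. Its quantum version is complete for QSZK [15].
2. A problem lies in the respective class if and only if it reduces to deciding whether two prepared states have trace distance at least $2/3$ or at most $1/3$. These numbers can be improved to $1-2^{-\ell}$ and $2^{-\ell}$ in time polynomial in $\ell$ [16,10].
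3. $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}\subseteq\mathrm{NP/poly}\cap\mathrm{coNP/poly}$ [17].

Consider an affine combination of polynomially many entropies $H$, with polynomially bounded coefficients. Comparing it with a threshold, given an inverse polynomial gap, is an instance of entropy difference. To see this, round the coefficients and clear denominators. Then use independent copies for the integer multiples and fair coins for the constant.

Let $S$ be explicit and weakly stable. Then $1/\xi$ in Eq. (13) is polynomial in $N$. An oracle that returns $H$ to within one bit gives inverse polynomial accuracy when applied to tensor powers. By Lemma 2, it supplies $F_\rho$ on $\Lambda$ to accuracy $\xi$. Solving Eq. (14) and evaluating $s[p']$ gives $s[\rho]$ to within $3\varepsilon/4$.

In the classical case, any such deterministic reduction places the problem in $\mathrm{AM}\cap\mathrm{coAM}$. The prover announces the oracle's answers to within a quarter of a bit. By facts 1 and 3, an error exceeding one bit can be exposed.

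If $S$ is Lesche stable, $\xi$ is a constant and more is true. There are at most $(|\Lambda|+1)^{1/\xi}$ nondecreasing functions $\hat F:\Lambda\to\{0,\xi,\dots,1\}$, which is a polynomial number. Retain those for which Eq. (14) is feasible and the computed value of $s[p']$ is at least $b$. Equations (13)–(15) give two implications:

- If $s[\rho]\ge b+\varepsilon$, the rounding of $F_\rho$ is retained. Thus some retained $\hat F$ is within $\xi$ of $F_\rho$ on all of $\Lambda$.
- If $s[\rho]\le b-\varepsilon$, every retained $\hat F$ differs from $F_\rho$ by more than $2\xi$ somewhere on $\Lambda$.

The problem is therefore an OR of ANDs of polynomially many one-sided comparisons of $F_\rho(\lambda)$ with thresholds. By Lemma 2, each comparison is an instance of entropy difference. Convert each into a pair of states by fact 2, and let $d_i$ be the trace distance of the $i$th pair.

For an AND, choose one state from each pair at random, subject to an even or to an odd parity of the choices. The two resulting states have distance $\prod_id_i$. For an OR, take tensor products, whose distance lies between $\max_id_i$ and $\sum_id_i$. These constructions [16,10] give a final distance near $1$ in the first case above and near $0$ in the second. Comparisons that violate their promises do not affect this conclusion. The problem is thus in SZK or QSZK.

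For the entropies of Eq. (3), weak stability suffices for the same conclusion. Assume that $f^{-1}$ and $\phi$ can be evaluated in polynomial time. The functions $1/(1-tv)$, $|t|\le1/2$, span a dense subspace of $C[0,1]$, since differentiation in $t$ produces every power of $v$. The function $\min\{x,1\}/v$ extends continuously to $v\in[0,1]$. Using the identity behind Eq. (7), for each $\nu>0$ we obtain finitely many rationals $c_j,z_j$, independent of $p$, $\lambda$ and $N$, such that

$$\Big|\sum_i\min\{p_i,\lambda\}-\sum_jc_jF_p(z_j\lambda)\Big|\le\nu\sum_i\min\{p_i,\lambda\}.\tag{24}$$

Cut the integral in Eq. (3) at $t_0=f^{-1}(\delta/W)$, as in Ref. [4]. The discarded part is at most $B(\delta,W)S_{\max}$, and $t_0\le B(\delta,W)S_{\max}/\delta$. In the remaining part, round $f(t)$ to a grid of ratio $1+\nu$ and insert Eq. (24).

Up to an error $B(\delta,W)+O(\nu)$, this expresses $s$ as an affine combination of polynomially many values of $F$, with total weight $O_\nu(1/\delta)$. By Eq. (5), an inverse polynomial $\delta$ makes the error as small as desired. Lemma 2 then produces a single instance of entropy difference. We conclude the following.

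**Theorem 2.** *Let $S$ be an explicit entropy, and fix $0<\varepsilon<1$.*

*(a) If $S$ is weakly stable, $\mathrm{Est}_\varepsilon(S)$ reduces in deterministic polynomial time, with nonadaptive queries, to estimating $H$ to within one bit. This holds for both classical and quantum circuits. The classical problem lies in $\mathrm{AM}\cap\mathrm{coAM}$.*

*(b) If $S$ is Lesche stable, the classical problem lies in SZK and the quantum problem in QSZK.*

*(c) The conclusion of (b) also holds for $S_f$ under condition (5), provided that $f^{-1}$ and $\phi$ can be evaluated in polynomial time.*

We turn to unstable entropies. Suppose that

$$\omega_N(\varepsilon2^{-m-6})>\varepsilon.\tag{25}$$

Choose a power of two $\nu\in(\varepsilon/32,\varepsilon/16]$, and put $\delta=\nu2^{-m-1}$. There are distributions with $\|p-p'\|_1\le\delta$ and $s[p']>s[p]+\varepsilon$.

Let $p^0$ be $p$ with its entries below $\delta/W$ set to zero. Its mass is at least $1-\delta$; let $\hat p$ be its normalization. Let $r$ be the normalization of $(p'-p)_++\delta u$. Entrywise,

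$$p'\le p^0+2\delta r.\tag{26}$$

The nonzero entries of $\hat p$ and $r$ lie in $[\delta/W,1]$. The states can therefore be divided into $O_\varepsilon((N+m)^2)$ classes, in each of which both distributions vary by a factor of at most $1+\nu/4$, or vanish. By symmetry, we may label the states so that the classes are intervals. A circuit of size polynomial in $N+m$ can choose a class and then a nearly uniform state in it. This gives samplers for distributions $\tilde p$ and $\tilde r$ that agree entrywise with $\hat p$ and $r$ up to factors $1\pm\nu$.

Given a Boolean formula in $m$ variables, draw a random assignment. If it satisfies the formula, sample from $\tilde r$ with probability $\nu$. In all other cases, sample from $\tilde p$.

- If the formula is unsatisfiable, the output distribution is $\tilde p$, and $p\ge(1-2\nu)\tilde p$. By Eq. (1), its normalized entropy is at most $s[p]+2\nu$.
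- If the formula is satisfiable, the weight of $\tilde r$ lies in $[2\delta,\nu]$. By Eq. (26), the output distribution dominates $(1-2\nu)p'$. Its normalized entropy is at least $s[p']-2\nu$.

The gap exceeds $3\varepsilon/4$. Thus Eq. (25) gives a reduction from satisfiability in $m$ variables to $\mathrm{Est}_{\varepsilon/4}(S)$. The two samplers and the threshold serve as advice, of size polynomial in $N+m$.

To locate the exact boundary we assume a nonuniform version of the nondeterministic exponential-time hypothesis (cf. Ref. [18]).

**(H)** *There is $c>0$ such that, for all large $m$, nondeterministic circuits accepting exactly the unsatisfiable 3-CNF formulas in $m$ variables have size at least $2^{cm}$.*

If $S$ is not weakly stable, there is $\varepsilon$ such that every $C$ admits an $N$ with $\omega_N(N^{-C})>\varepsilon$. Equation (25) then holds with $m=C\log_2N-O_\varepsilon(1)$. As $C\to\infty$, we have $m\to\infty$ and $N=2^{o(m)}$. If $\mathrm{Est}_{\varepsilon/4}(S)$ were in coNP/poly, unsatisfiability would have nondeterministic circuits of size $2^{o(m)}$ along this sequence, contrary to (H). Together with Theorem 2, this proves the following.

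**Theorem 3.** *Let $S$ be an entropy, and consider classical circuits.*

*(a) If $\omega_N(e^{-N^c})>\varepsilon$ for some $c,\varepsilon>0$ and all large $N$, then $\mathrm{Est}_{\varepsilon/4}(S)$ is NP-hard under nonuniform polynomial-time reductions.*

*(b) Assume (H), and let $S$ be explicit. The following are equivalent: $S$ is weakly stable; every $\mathrm{Est}_\varepsilon(S)$ reduces in deterministic polynomial time to estimating the BGS entropy to within one bit; every $\mathrm{Est}_\varepsilon(S)$ lies in $\mathrm{AM}\cap\mathrm{coAM}$.*

*(c) Assume (H), and let $f^{-1}$ and $\phi$ be computable in polynomial time. Then every $\mathrm{Est}_\varepsilon(S_f)$ lies in SZK if and only if Eq. (5) holds.*

We note that classical Arthur-Merlin protocols for the histogram of a samplable distribution are given in Ref. [19]. They offer another route to the classical membership in $\mathrm{AM}\cap\mathrm{coAM}$. They count preimages of individual outcomes, which has no direct counterpart for a density matrix with an unknown eigenbasis.

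## VI. EXAMPLES

All parameters below are fixed rational numbers, so the entropies are explicit.

### 1. Entropy for the stretched-exponential distribution

For $f(t)=\exp(-t^\gamma)$ with $0<\gamma<1$, Eq. (3) becomes

$$S_{\rm SE}[p]=\sum_i\Gamma(1+1/\gamma,-\ln p_i)-\Gamma(1+1/\gamma).$$

This entropy is Lesche stable [4]. It can therefore be certified with a bounded number of runs, and its estimation problems lie in SZK and QSZK.

### 2. Quantum-group entropy

For $0<q<1$, the entropy $S_{\rm QG}=\sum_i(p_i^q-p_i^{1/q})/(q^{-1}-q)$ is also stable [4], so the same conclusions hold. Here there is a matching hardness statement. Uniformly in $p$,

$$s[p]=\sum_ip_i^qu_i^{1-q}+O(W^{q-1}).\tag{27}$$

Put $d=\|p-u\|_1/2$. Separate the states with $p_i\le u_i$ from the others and apply Hölder's inequality. Together with $\sum_i\min\{p_i,u_i\}=1-d$, this gives

$$1-d\le\sum_ip_i^qu_i^{1-q}\le(1-d)^q+(1-d)^{1-q}.$$

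For large $N$, estimating $s$ thus distinguishes $d\le1/N$ from $d\ge1-1/N$. That problem is complete for noninteractive statistical zero knowledge, as is comparing $H$ with a threshold to within one bit. Both facts hold in the classical [20] and the quantum [21] setting. Hence estimating $S_{\rm QG}$ to any fixed small fraction of its maximum is polynomial-time equivalent to estimating $H$ to within one bit.

### 3. $\kappa$-entropy

For $0<\kappa<1$, the choice $f^{-1}(x)=(x^{-\kappa}-x^\kappa)/(2\kappa)$ gives a stable entropy [4]. It satisfies Eq. (27) with $q=1-\kappa$, so all conclusions of the preceding example apply. They apply equally to the Tsallis entropy with $0<q<1$, whose stability is shown in Ref. [22].

### 4. Hard entropies

The construction of Ref. [2] also produces intractable entropies. Up to an additive constant, take $f^{-1}(x)=1/[x(2-\ln x)^2]$, which corresponds to the tail $f(t)\sim1/(t\ln^2t)$. Then

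$$S_f[p]=\sum_i\frac1{2-\ln p_i}-\frac12.$$

We have $s[e_1]=0$, whereas $s[(1-\delta)e_1+\delta u]\to1/2$ for $\delta=1/W$. At a sufficiently small fixed accuracy, estimation is NP-hard in the sense of Theorem 3(a), and certification requires at least $W/18$ runs for large $N$.

The Rényi and normalized Tsallis entropies with $0<q<1$ are concave. For them, the same pair of distributions with $\delta=W^{-(1-q)/(2q)}$ gives a jump of at least $1/2$ for large $N$. They too are NP-hard in this sense, and they require exponentially many runs.

## VII. CONCLUDING REMARKS

We have shown that, for explicit concave entropies, Lesche's condition is exactly the condition for efficient certification from boundedly many purified copies. We have also shown that it implies membership in statistical zero knowledge. For these two statements, concavity can be replaced by monotonicity under majorization. Their proofs use concavity beyond this only to compare $p$ with $r=(1-\nu)p+\nu e_1$ in Lemma 1. Lesche stability suffices for that comparison, since $\|p-r\|_1\le2\nu$.

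The complexity of particular entropies has been studied extensively. Besides the results on the BGS and von Neumann entropies used above, estimating the min-entropy is complete for a class containing NP [23]. The quantum Tsallis entropies with fixed $q>1$ can be estimated in quantum polynomial time, and hardness results are known for other orders [24]. The present results treat all concave entropies through the single quantity $\omega_N$.

Some limitations should be kept in mind. The honest assistant in Theorem 1 need not be efficient, and the exponent in its upper bound depends on the accuracy. The equivalences in Theorem 3 are conditional on (H) and concern classical circuits. Finally, the computational boundary lies at weak stability, which is strictly less demanding than Lesche's condition. The entropy $\min\{H,1\}$ separates the two: it can be certified with polynomially many runs, but not with a bounded number.
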